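# Vanishing loss forces gradient descent to converge at almost every step size, but not at every one

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of the implicit bias of large step sizes usually assume that the weights converge, whereas what one observes is that the training loss goes to zero. The Łojasiewicz argument linking the two needs a descent inequality, which fails at the edge of stability. We show that the link can break. We give a quadratic regression model in which, from an open set of initializations, the weights stay bounded, the loss tends to zero and the tangent kernel stays well conditioned, yet the weights travel around a circle forever. We then prove that such behavior requires an exceptional step size. For any smooth loss, and all step sizes outside an explicit null set, a trajectory near a nondegenerate manifold of critical points moves at most a constant times its largest gradient, however long it runs. If its gradient stays small forever, it converges linearly. Any number of eigenvalues may lie at the threshold, and the result extends to momentum. For standard smooth architectures and almost every label vector, only finitely many step sizes must be excluded.

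## 1 Introduction

Much of the theory of large learning rates describes the point to which training converges. A limit of gradient descent (GD) with step size $\eta$ should have sharpness at most $2/\eta$, and this constrains the learned function (Wu et al., 2018; Mulayoff et al., 2021; Ahn et al., 2022). Finer descriptions of the learned solution also take the existence of a limit as a hypothesis (Even et al., 2023). For small step sizes the hypothesis is justified. Each step decreases the loss by a multiple of the squared gradient, and a Łojasiewicz inequality turns this into a bound on the length of the trajectory (Absil et al., 2005; Attouch et al., 2013; Oymak & Soltanolkotabi, 2019).

Networks are often trained at the *edge of stability*, where the descent inequality is false (Cohen et al., 2021). There the weights oscillate across the set of minima, and the oscillation drives a drift along that set (Damian et al., 2023; Cohen et al., 2025). The speed of the drift can be comparable to the loss, so a loss that tends to zero need not bring the weights to rest. Convergence has been proved for a two-parameter model (Agarwala et al., 2023), near the flattest minima of least squares problems (MacDonald et al., 2025; MacDonald & Vidal, 2026), and under assumptions on the flip bifurcation (Gan, 2026).

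These results leave a basic question open. *If the weights are bounded, the loss tends to zero and the neural tangent kernel (NTK) is nondegenerate, must the weights converge?* To our knowledge, neither a proof nor a counterexample was known for general step sizes.

We first show that the answer is no, already for a model that is quadratic in its parameters. We then show that the answer is yes for every smooth loss once a null set of step sizes is removed. The proof gives a quantitative replacement for the Łojasiewicz length bound, and the removed set is exactly the set on which this replacement fails. Finally, we apply the result to neural networks, for which the removed set is finite.

## 2 A quartic loss with wandering weights

### 2.1 Model definition

Let $L(\theta)=\frac12|z(\theta)|^2$, where $z:\mathbb R^P\to\mathbb R^D$ is the vector of residuals. Its Jacobian is $J$, and the NTK is $JJ^\top$. If $z$ is affine, the iterates stay in $\theta_0+\operatorname{range}J^\top$, so vanishing loss implies convergence at every step size. We therefore take $z$ of degree two, which is the class of quadratic regression models of Agarwala et al. (2023).

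Our model has $P=7$ and $D=4$. The parameters are $\theta=(w,a,b,u)\in\mathbb C^3\times\mathbb R$, and the residuals are

$$
z_1+iz_2=wa+b\bar a,\qquad
z_3=\frac{|w|^2-11|b|^2-2|a|^2+\tau u^2-2}{\sqrt8},\qquad
z_4=u-|a|^2, \tag{1}
$$

where $\tau>0$ is a constant. The loss vanishes on the circle

$$\mathcal O=\{|w|^2=2,\ a=b=u=0\},$$

and the NTK there is $\operatorname{diag}(2,2,1,1)$. At step size $\eta=1$, two eigenvalues lie at the edge of stability.

### 2.2 Gradient descent

We first describe the mechanism informally. Near $\mathcal O$ the variable $a$ changes sign at every step. After removing this sign, the leading terms of the dynamics are

$$\dot b=-wa^2,\qquad \dot a=2\bar wb\bar a.$$

For fixed $w$ these are the equations of second-harmonic generation (Armstrong et al., 1962). They conserve

$$N=|a|^2+2|b|^2,\qquad I=\operatorname{Im}(w\bar ba^2).$$

When $I\ne0$, the direction of oscillation rotates. The rotation advances the argument of $w$ by about $I/2$ per step, in the manner of a geometric phase (Berry, 1984).

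Since $I=O(N^{3/2})$, a decay $N\sim1/t$ would give a finite total phase. The coefficients $11$ and $2$ in (1) cancel the leading damping of $N$ and keep $I$ comparable to $N^{3/2}$. The variable $u$ supplies a weaker damping, under which $N\sim t^{-1/2}$. In Appendix B we prove the following.

**Theorem 2.1.** *For every sufficiently large $\tau$ there is an open set $\mathcal U\subset\mathbb R^7$, whose closure contains $\mathcal O$, such that every GD trajectory with $\eta=1$ and $\theta_0\in\mathcal U$ satisfies*

$$
\operatorname{dist}(\theta_t,\mathcal O)\to0,\qquad L(\theta_t)=\Theta(t^{-1/2}),\qquad J_tJ_t^\top\to\operatorname{diag}(2,2,1,1).
$$

*The accumulated argument of $w_t$ is $\Theta(t^{1/4})$, and every point of $\mathcal O$ is an accumulation point of the trajectory.*

The residuals and the NTK therefore converge, while a test prediction such as $\operatorname{Re}w$ oscillates forever between $-\sqrt2$ and $\sqrt2$.

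## 3 General loss functions

### 3.1 General setting

Let $L:\mathbb R^P\to\mathbb R$ be any $C^\infty$ function, with Hessian $H$. We allow heavy-ball momentum $\beta\in[0,1)$:

$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\beta(\theta_t-\theta_{t-1}). \tag{2}$$

The stability threshold is $\lambda_c=2(1+\beta)/\eta$. We measure the distance from stationarity by

$$g_t=|\nabla L(\theta_t)|+|\theta_t-\theta_{t-1}|.$$

For GD we set $\beta=0$ and $\theta_{-1}=\theta_0$, so that $\max_{t\le n}g_t\le(1+\eta)\max_{t\le n}|\nabla L(\theta_t)|$.

A critical point is *regular* if the critical set near it is a smooth manifold whose tangent space at each point is $\ker H$. This is the Morse–Bott condition. At a local minimum it is equivalent to the local Polyak–Łojasiewicz inequality (Rebjock & Boumal, 2024). We write $\mathcal M$ for the set of regular critical points. A trajectory *converges linearly* if $|\theta_t-\theta_\infty|\le C\rho^t$ for some $C$ and some $\rho<1$, both of which may depend on the trajectory.

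### 3.2 Two-step dynamics

Fix $\theta_*\in\mathcal M$, and put $T=\ker H(\theta_*)$ and $E=\ker(H(\theta_*)-\lambda_c)$. For $v\in T$ and $c\in E$, define a symmetric operator $G_1[v]$ on $E$ and a vector $\Gamma(c)\in T$ by

$$c^\top G_1[v]\,c=\langle v,\Gamma(c)\rangle=\frac{\eta}{1-\beta}\,D^3L(\theta_*)[v,c,c]. \tag{3}$$

Let $m\in T$ be the position along $\mathcal M$, and let $c\in E$ be the oscillating displacement. To leading order, the even iterates follow

$$\dot m=-\tfrac12\Gamma(c),\qquad \dot c=G_1[m]\,c. \tag{4}$$

An oscillation creates a drift, and the drift changes the curvature that sustains the oscillation. This feedback can fail to stop the oscillation if the drifts from different directions $c$ cancel.

We therefore call $\lambda>0$ *exceptional* if there are $\theta\in\mathcal M$ and a matrix $S\succeq0$ of trace one such that

$$H(\theta)S=\lambda S,\qquad \operatorname{tr}\big(S\,DH(\theta)[v]\big)=0\quad\text{for all }v\in\ker H(\theta). \tag{5}$$

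For the top eigenvalue, this is the usual stationarity condition of eigenvalue optimization (Overton, 1988). Let $\Lambda$ be the set of exceptional values. It depends only on $L$, and it is small (Appendix C.1).

**Lemma 3.1.** *The set $\Lambda$ has Lebesgue measure zero. It is finite if $L$ is definable in an o-minimal expansion of the real field.*

### 3.3 Convergence and stability

Our main result needs no relation between the step size and the curvature other than $\lambda_c\notin\Lambda$. It is proved in Appendices C.2–C.6.

**Theorem 3.2.** *Suppose $\lambda_c\notin\Lambda$, and let $\mathcal K\subset\mathcal M$ be compact. There are $\varepsilon_0,C>0$ such that the following holds for every $n\le\infty$. If a trajectory of (2) satisfies $\operatorname{dist}(\theta_0,\mathcal K)\le\varepsilon_0$ and $\varepsilon:=\sup_{0\le t\le n}g_t\le\varepsilon_0$, then*

$$\sum_{t=0}^n g_t^2\le C\varepsilon,\qquad \sup_{0\le t\le n}|\theta_t-\theta_0|\le C\varepsilon. \tag{6}$$

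*If $n=\infty$, the trajectory converges linearly to a point of $\mathcal M$.*

*Conversely, if $\lambda_c\in\Lambda$, there is a one-point set $\mathcal K\subset\mathcal M$ for which the first bound in (6) fails for every choice of $\varepsilon_0$ and $C$.*

By (2), $\nabla L(\theta_t)\to0$ implies $g_t\to0$. So at a non-exceptional step size, every trajectory with vanishing gradient and one regular accumulation point converges linearly.

The same estimates decide the stability of minima lying exactly at the edge, where linearization is inconclusive.

**Theorem 3.3.** *Suppose $\lambda_c\notin\Lambda$. A point $\theta_*\in\mathcal M$ is Lyapunov stable for (2) if and only if all eigenvalues of $H(\theta_*)$ lie in $[0,\lambda_c]$. In that case there is $C$ such that, for small $\delta$, every trajectory with $\theta_0,\theta_{-1}$ within $\delta$ of $\theta_*$ stays within $C\delta$ of $\theta_*$ and converges linearly.*

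Theorem 2.1 shows that both convergence and this stability criterion can fail when $\lambda_c\in\Lambda$.

## 4 Connection to neural networks

Let $f(\theta)\in\mathbb R^D$ collect the outputs of a smooth network on fixed training inputs, and let $L=\frac12|f(\theta)-y|^2$. Near a zero-loss point with invertible NTK, the gradient $J^\top z$ vanishes only where $z=0$, and there $H=J^\top J$. Such a point is regular. By Sard's theorem, for almost every $y$ the NTK is invertible at every zero-loss point (compare Cooper, 2021).

Networks built from algebraic operations, $\exp$ and $\log$ are definable in an o-minimal structure (Wilkie, 1996). This covers tanh, sigmoid, softplus, SiLU, softmax attention and normalization layers with a positive stabilizing constant. GELU may be added (Speissegger, 1999).

**Corollary 4.1.** *Let $f$ be smooth. For almost every $y$ there is a null set of step sizes, finite if $f$ is definable, outside which GD has the following properties.*

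1. *For every $R$ there are $\varepsilon_1,C>0$ such that, if $|\theta_0|\le R$ and $L(\theta_t)\le\varepsilon\le\varepsilon_1$ for $0\le t\le n$, then $|\theta_t-\theta_0|\le C\sqrt\varepsilon$ for $0\le t\le n$. If $n=\infty$, the weights converge linearly to a zero-loss point.*
2. *If $L(\theta_t)\to0$, then either $|\theta_t|\to\infty$ or the weights converge linearly.*

*Proof.* Take $y$ to be a regular value of $f$, and exclude the step sizes with $2/\eta\in\Lambda$. Let $\mathcal K$ be the zero-loss set in the closed ball of radius $R$. By compactness, points of this ball with small loss are close to $\mathcal K$.

In the ball of radius $R+1$ we have $|\nabla L|\le C\sqrt L$. Theorem 3.2 bounds the displacement by $C\sqrt\varepsilon$ as long as the trajectory is in this larger ball. The next step also has size $O(\sqrt\varepsilon)$, so the trajectory never leaves it. If $n=\infty$, the limit is a critical point near $\mathcal K$ and hence has zero loss. For the second claim, apply the first at a late time of a bounded subsequence. ∎

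## 5 Discussion

### 5.1 Lessons for large step sizes

The convergence assumption made in studies of implicit bias can generically be replaced by an assumption on the observed run. For almost all labels and step sizes, bounded weights and a loss that stays below a positive threshold imply linear convergence. Persistent oscillations therefore have a minimum amplitude in each bounded region. Power-law decay of the loss to zero, with bounded weights and a nondegenerate kernel, requires an exceptional step size.

The smallness hypothesis must hold along the whole trajectory. A small loss at a single time does not suffice, because the trajectory may be passing close to an unstable minimum.

### 5.2 Future work

Our positive results concern regular critical points. They do not cover minima with a singular NTK, which can occur for special labels, and we do not know whether Corollary 4.1 has an analogue for every label vector of an analytic model. It would also be useful to know how the constants in (6) grow as $\lambda_c$ approaches $\Lambda$, and whether a similar exceptional set exists for minibatch and adaptive methods.

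## A Connection to other results

Chemnitz & Engel (2025) characterize the stability of interpolating minima when the linearization is strictly stable or strictly unstable. The new case in Theorem 3.3 is equality, with arbitrary multiplicity. MacDonald et al. (2025) and MacDonald & Vidal (2026) obtain detailed rates near minimizers of the sharpness, including power-law convergence at the critical step size. That step size is exceptional in our sense. Theorem 3.2 applies near every regular critical point, permits unstable directions, and needs no sign condition on a Lyapunov coefficient of the kind used by Gan (2026).

The third-derivative feedback in (4) is the self-stabilization mechanism of Damian et al. (2023), and Cohen et al. (2025) model it for several modes. Passing to every other iterate is a technique of Agarwala et al. (2023) and Chen & Bruna (2023). We implement it through the standard normal-form correction for a multiplier $-1$.

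Throughout the appendices, $\phi^+$ is the value of $\phi$ after one step and $\Delta\phi=\phi^+-\phi$.

## B Seven-parameter model

### B.1 Reduced equations

Put

$$W=|w|^2,\quad A=|a|^2,\quad B=|b|^2,\quad \Xi=w\bar ba^2=X+iI,\quad \ell=z_3/\sqrt2.$$

Then $|\Xi|^2=WBA^2$ and $L=\frac12(W+B)A+X+\ell^2+\frac12(u-A)^2$. A GD step with $\eta=1$ is

$$w^+=\alpha_1w-b\bar a^2,\quad b^+=\alpha_2b-wa^2,\quad a^+=-\alpha_3a-2\bar wb\bar a,\quad u^+=A-\tau\ell u,$$

where

$$\alpha_1=1-\ell-A,\qquad \alpha_2=1+11\ell-A,\qquad \alpha_3=W+B-1-2\ell-2(u-A).$$

It follows that

$$
\begin{aligned}
W^+&=\alpha_1^2W-2\alpha_1X+BA^2,\\
B^+&=\alpha_2^2B-2\alpha_2X+WA^2,\\
A^+&=\alpha_3^2A+4\alpha_3X+4WAB,\\
\Xi^+&=\alpha_1\alpha_2\alpha_3^2\,\Xi+f_1+f_2\bar\Xi+f_3\bar\Xi^2+4\bar\Xi^3.
\end{aligned} \tag{7}
$$

Here $f_k$ is the coefficient of $x^k$ in $(\alpha_1W-x)(\alpha_2B-x)(\alpha_3A+2x)^2$. The last identity comes from expanding

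$$\Xi^+=\Xi\,(\alpha_1-\bar\Xi/W)(\alpha_2-\bar\Xi/B)(\alpha_3+2\bar\Xi/A)^2.$$

### B.2 Low order expansion

Define $p$ and $q$ by

$$\ell=-A+7X+p,\qquad u=A-4X+\tau A^2+q.$$

We have $W=2+4\ell+11B+2A-\tau u^2$ and $I^2=WBA^2-X^2$. Hence the update is a polynomial map in $(A,B,X,p,q)$. Give these variables the weights $(2,2,3,4,4)$. We write $O_k$ for a polynomial whose monomials all have weight at least $k$, with coefficients that may depend on $\tau$.

Let $N=A+2B$ and $Y=A-4B$. Substitution gives $W=2+O_2$ and

$$
\begin{aligned}
\alpha_1&=1-7X-p,\qquad \alpha_2=1-12A+77X+11p,\\
\alpha_3&=1+12B+22X+2p-2q-3\tau A^2+O_5,\\
f_1&=-2AY+O_6,\qquad f_2=8(B-A)+O_4.
\end{aligned}
$$

From (7) we obtain

$$
\begin{aligned}
\Delta A&=4X+32AB+(44A+48B)X+O_6,\\
\Delta B&=-2X+2A^2-24AB+(24A+154B)X+O_6,\\
\Delta X&=-2AY+(32B-20A)X+O_6,\\
I^+&=I\,(1-4Y+O_3).
\end{aligned} \tag{8}
$$

In particular, $\Delta N=4AY+O_5$ and $\Delta Y=12X+O_4$.

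We also have $\Delta W=-4(\ell+A)-2X+O_5$ and $\Delta(u^2)=O_5$. Therefore

$$\ell^+=-A-\tfrac12X-\tfrac{11}4\Delta B-\tfrac12\Delta A+O_5,\qquad u^+=A+\tau A^2+O_5.$$

Combining these with (8) gives

$$p^+=\tfrac{17}2A^2+26AB+O_5,\qquad q^+=-8A^2+O_5. \tag{9}$$

Next, (8) gives $\Delta(N+2X)=(52A+420B)X+O_6$, while $\Delta(A^2)=8AX+O_6$ and $\Delta(B^2)=-4BX+O_6$. So the corrected amplitude

$$\tilde N=N+2X-\tfrac{13}2A^2+105B^2$$

has $\Delta\tilde N=O_6$.

We need the dependence of the weight-six part on $\tau$. The constant $\tau$ is absent from $\alpha_1$ and $\alpha_2$, and first enters $W$ and $\alpha_3$ at weight four. By (7), its only contribution to $A^+,B^+,X^+$ of weight at most six is the term $-6\tau A^3$ in $\alpha_3^2A$. Thus

$$\Delta\tilde N=-6\tau A^3+R_6+O_7, \tag{10}$$

where $R_6$ is homogeneous of weight six and does not depend on $\tau$.

### B.3 Proof of Theorem 2.1

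For $I>0$ define

$$\Phi=\log\frac{I}{N^{3/2}}-\frac{6X}{N}+\frac{XY}{2N^2}.$$

Let $\mathcal U$ be the open set on which

$$|W-2|<1,\quad 0<N<2n_0,\quad \tilde N<n_0,\quad |p|,|q|<10N^2,\quad I>0,\quad \Phi>\log\tfrac14.$$

On $\mathcal U$ we have $|X|\le 2N^{3/2}$. Hence $|R_6|\le C_1N^3$ for an absolute constant $C_1$. Fix any $\tau$ with $6\tau/7^3\ge C_1+2$, and then take $n_0$ sufficiently small. Put $r=\sqrt N$. On $\mathcal U$, each $O_k$ is $O(r^k)$, and

$$W=2+O(r^2),\quad \tilde N=N(1+O(r)),\quad N^+=N(1+O(r^2)),\quad \Phi=\log\frac I{N^{3/2}}+O(r).$$

It follows that $I\ge N^{3/2}/5$. Since $I^2\le WBA^2\le\frac32NA^2$, we also have $A\ge N/7$. Equation (10) now gives

$$-C_2N^3\le\Delta\tilde N\le-N^3. \tag{11}$$

**The closure of $\mathcal U$ contains $\mathcal O$.** For any small $N$, take $A=4B$, $\ell=-A$ and $u=A+\tau A^2$. These choices determine $W$. Choose the argument of $w$ freely, and choose the other arguments so that $X=0$ and $I>0$. Then $p=q=0$, and $I^2/N^3\to4/27>1/16$ as $N\to0$. These points lie in $\mathcal U$ and approach any prescribed point of $\mathcal O$.

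**The set $\mathcal U$ is forward invariant.** The conditions on $W$, $N$, $\tilde N$ and $I$ are preserved by (8), (11) and the estimates above. By (9), $|p^+|$ and $|q^+|$ are at most $\frac{17}2N^2+O(r^5)<10(N^+)^2$.

It remains to treat $\Phi$. By (8), up to errors $O(r^3)$,

$$
\Delta\log I=-4Y,\quad \Delta\log N=\frac{4AY}N,\quad \Delta\frac XN=-\frac{2AY}N,\quad \Delta\frac{XY}{N^2}=\frac{12X^2-2AY^2}{N^2}.
$$

Using $6A-4N=2Y$ and $A\le N$, we find

$$
\Delta\Phi=\frac{2Y^2}{N}+\frac{6X^2-AY^2}{N^2}+O(r^3)\ \ge\ N\Big(\frac{Y^2}{N^2}+\frac{6X^2}{N^3}\Big)-O(r^3). \tag{12}
$$

Let $s=Y/N\in[-2,1]$. Then $BA^2/N^3=(4-3s^2-s^3)/54\ge 2(1-s^2)/27$, and so

$$\frac{I^2}{N^3}\ge\frac4{27}(1-s^2)-\frac{X^2}{N^3}-O(r^2).$$

If $I\le N^{3/2}/3$, this implies $s^2+6X^2/N^3\ge\frac6{27}-O(r^2)$, and (12) gives $\Delta\Phi>0$. If $I>N^{3/2}/3$, then $\Phi^+\ge\log\frac13-O(r)$. In both cases $\Phi^+>\log\frac14$.

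**Long-time behavior.** By (11), the increments of $\tilde N^{-2}$ lie between two positive constants. Hence $N_t=\Theta(t^{-1/2})$, and the trajectory approaches $\mathcal O$. This gives the limit of the NTK. Since $L=A+O(r^3)$ and $N/7\le A\le N$, it also gives the rate for the loss.

Finally, $w^+/w=\alpha_1-\bar\Xi/W$ has real part $1+O(r^3)$ and imaginary part $I/W$. Its argument is positive and is $\Theta(N_t^{3/2})=\Theta(t^{-3/4})$. These increments tend to zero, and their partial sums are $\Theta(t^{1/4})$. The trajectory therefore accumulates at every point of $\mathcal O$. ∎

## C Dynamics near regular critical points

### C.1 Proof of Lemma 3.1

For each $k$, the regular points with $\dim\ker H=k$ form a smooth submanifold $\mathcal M_k$. On $\mathcal M_k\times\{V\in\mathbb R^{P\times P}:\|V\|_F=1\}$, consider the smooth function

$$\Psi(\theta,V)=\operatorname{tr}(V^\top H(\theta)V).$$

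If (5) holds, then $V=S^{1/2}$ satisfies $HV=\lambda V$. So $(\theta,V)$ is a critical point of $\Psi$ with value $\lambda$. Sard's theorem shows that $\Lambda$ is null.

For a critical point $\theta$, the implicit function theorem shows that $\{x:H(\theta)\nabla L(x)=0\}$ is, near $\theta$, a manifold of dimension $\dim\ker H(\theta)$ containing the critical set. The point is regular exactly when the two sets coincide near $\theta$. This is a first-order condition, so $\mathcal M$ and $\Lambda$ are definable when $L$ is. A definable null subset of $\mathbb R$ is finite. ∎

### C.2 Local coordinates

We regard (2) as a map $F$ on states $(\theta,\theta^-)$. Fix $\theta_*\in\mathcal M$. The following lemma holds whether or not $\lambda_c$ is exceptional.

**Lemma C.1.** *There are smooth coordinates $(m,\zeta)$ centered at $(\theta_*,\theta_*)$, with $m\in T$, $\zeta=(c,h)$, $c\in E$ and $h=(h^s,h^u)$, in which*

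$$
\begin{aligned}
m^+&=m-\tfrac12\Gamma(c)+O(|\zeta||h|+\varrho|\zeta|^2),\\
c^+&=-c-G(m)c+Q(c)+O(|\zeta||h|+\varrho|\zeta|^2),\\
(h^s)^+&=A_s(m)h^s+O(|\zeta|^2),\\
(h^u)^+&=A_u(m)h^u+O(|\zeta|^2).
\end{aligned} \tag{13}
$$

*Here $\varrho=|(m,\zeta)|$, the map $Q$ is homogeneous quadratic, and $\|A_s\|,\|A_u^{-1}\|\le\rho<1$. The operator $G(m)$ is smooth and symmetric, with $G(0)=0$ and $DG(0)=G_1$. The quantities $|\zeta|$ and $g$ are comparable. The variable $h^u$ is absent exactly when the spectrum of $H(\theta_*)$ lies in $[0,\lambda_c]$.*

*Proof.* Put $\kappa=\eta/(1-\beta)$. Parametrize $\mathcal M$ near $\theta_*$ as a graph $\mu(m)$ over $T$. The derivative of $F$ at $(\mu,\mu)$ is

$$(x,x^-)\mapsto\big((1+\beta-\eta H(\mu))x-\beta x^-,\ x\big).$$

It preserves the space $\mathcal N_m=\{(x,x^-):x-\beta x^-\perp\ker H(\mu)\}$, which is complementary to the manifold of fixed points. We write each nearby state uniquely as $(\mu(m),\mu(m))$ plus an element of $\mathcal N_m$.

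On $\mathcal N_m$, the kernel of $H$ contributes the multiplier $\beta$. Each nonzero eigenvalue $\lambda$ contributes the two roots of

$$\nu^2-(1+\beta-\eta\lambda)\nu+\beta.$$

The roots have product $\beta<1$. The polynomial equals $\eta\lambda$ at $1$ and $\eta(\lambda_c-\lambda)$ at $-1$. So a root lies outside the unit circle exactly when $\lambda\notin[0,\lambda_c]$, and on the circle exactly when $\lambda=\lambda_c$. In the latter case it is a simple root at $-1$. It continues analytically to a root $\nu(\lambda)$ with $\nu'(\lambda_c)=-\kappa$.

Spectral projections split $\mathcal N_m$ smoothly into invariant stable, central and unstable parts. Frames adapted at $m=0$ give the bounds on $A_s$ and $A_u$. For the central part, let $U(m)$ be a smooth isometry from $E$ onto the spectral subspace of $H(\mu)$ for eigenvalues near $\lambda_c$, with $U(0)$ the inclusion. Give the vector $(Uc,\nu(H)^{-1}Uc)$ the coordinate $c$. The linearization acts on $c$ by

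$$\nu(U^\top HU)=:-\mathrm{Id}-G(m).$$

Since $H(\theta_*)-\lambda_c$ vanishes on $E$, derivatives of $U$ do not contribute at $m=0$. Hence $DG(0)=G_1$.

The set $\zeta=0$ is fixed, and $DF$ is block diagonal along it. Taylor's theorem in $\zeta$ therefore gives (13), once we identify the quadratic term of $m^+$ at $m=0$, $h=0$.

Let $\bar\theta=(\theta-\beta\theta^-)/(1-\beta)$, and let $\pi$ be the nearest-point projection onto $\mathcal M$. Then $\mu(m)=\pi(\bar\theta)$ and $\bar\theta^+=\bar\theta-\kappa\nabla L(\theta)$. At the state $(\theta_*+c,\theta_*-c)$,

$$\bar\theta^+=\theta_*-\tfrac{1+\beta}{1-\beta}\,c-\tfrac\kappa2D^3L(\theta_*)[\,\cdot\,,c,c]+O(|c|^3).$$

The first two terms project to $\theta_*$, and $D\pi$ there is the orthogonal projection onto $T$ up to $O(|c|)$. By (3), $m^+=-\frac12\Gamma(c)+O(|c|^3)$.

Finally, $g$ is comparable to the length of one step of $F$. That length is comparable to $|\zeta|$, because $1$ is not a multiplier on $\mathcal N_m$. ∎

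### C.3 Bound on the total oscillation

In Appendices C.3–C.5 we assume $\lambda_c\notin\Lambda$. A *segment* is a finite trajectory, indexed by $0\le t\le n$, on which $\varrho_t\le r_0$. Constants $C$ do not depend on the segment, and do not increase when $r_0$ is decreased.

**Lemma C.2.** *Suppose $|\zeta_t|\le\varepsilon\le r_0$ on a segment. Put $Z=\sum_{t<n}|\zeta_t|^2$ and $Z_h=\sum_{t<n}|h_t|^2$. For small $r_0$,*

$$Z_h\le C\big(|h_0^s|^2+|h_n^u|^2+\varepsilon^2Z\big),\qquad Z\le C|m_n-m_0|+CZ_h. \tag{14}$$

*In particular, $Z\le Cr_0$ and $Z_h\le C\varepsilon^2$.*

*Proof.* The last two equations of (13) give, for some $\gamma>0$,

$$\Delta(|h^s|^2-|h^u|^2)\le-\gamma|h|^2+C|\zeta|^4.$$

Summing proves the first inequality.

Because $\lambda_c\notin\Lambda$, the compact convex hull of $\{\Gamma(c):c\in E,\ |c|=1\}$ does not contain $0$. By separation there is $v\in T$ with $\langle v,\Gamma(c)\rangle\ge4|c|^2$ for all $c\in E$. If $E=0$, take $v=0$. Then

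$$\Delta\langle v,m\rangle\le-2|c|^2+C(|\zeta||h|+r_0|\zeta|^2)\le-|\zeta|^2+C|h|^2.$$

Summing proves the second inequality. For the last assertions, insert the first inequality into the second and absorb the term $C\varepsilon^2Z$. ∎

The next lemma improves $Z\le Cr_0$ to a bound in terms of the oscillation amplitude. The difficulty is that $G(m_0)$ can have positive eigenvalues of any small size. We handle it by choosing a length scale that is far from all of them.

**Lemma C.3.** *For small $r_0$, every segment satisfies $\sum_{t<n}|\zeta_t|^2\le C\max_{t\le n}|\zeta_t|$.*

*Proof.* Let $\varepsilon=\max|\zeta_t|>0$ and $k=\dim E$. Let $\delta_i\le1$ be the positive eigenvalues of $G(m_0)$, and let $c_i$ be the corresponding orthonormal coordinates of $c$. Let $K\ge2$ be a constant to be chosen. The constants $C$ below do not depend on $K$.

Among the $k+1$ numbers $K^{2j}\varepsilon$ with $1\le j\le k+1$, choose $R$ such that no $\delta_i$ lies in $(R/K,RK)$. We claim that $Z<R$, which proves the lemma.

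Suppose not, and truncate the segment so that $R\le Z\le2R$. Write $d=m-m_0$. By (13) and Lemma C.2,

$$|d_t|\le CR,\qquad Z_h\le C\varepsilon^2,\qquad R\le C|d_n|. \tag{15}$$

For the last bound we used $C\varepsilon^2\le R/2$.

Equations (3) and (13) give

$$
\begin{aligned}
\Delta|d|^2&=-c^\top G_1[d]c+O\big(R|\zeta||h|+r_0R|\zeta|^2+|\zeta|^4\big),\\
\Delta|c|^2&=c^\top\big(2G(m_0)+G(m_0)^2\big)c+2c^\top G_1[d]c+O\big(r_0R|\zeta|^2+|\zeta|^3\big).
\end{aligned}
$$

The terms containing $G_1$ cancel in $\Delta(2|d|^2+|c|^2)$. We sum over the segment and use $\sum|\zeta||h|\le\sqrt{ZZ_h}\le C\varepsilon$. This yields

$$2|d_n|^2\le\varepsilon^2+3\sum_i\delta_i\sum_{t<n}c_{i,t}^2+C(r_0R^2+\varepsilon R). \tag{16}$$

If $\delta_i\le R/K$, then $\delta_i\sum_tc_{i,t}^2\le2R^2/K$.

If $\delta_i\ge RK$, write $c_i^+=-(1+\delta_i)c_i+e_i$. By (13) and (15), $|e_i|\le CR|\zeta|$. Also

$$\Delta(c_i^2)\ge2\delta_ic_i^2-4|c_i||e_i|\ge\delta_ic_i^2-4e_i^2/\delta_i.$$

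Summing gives $\delta_i\sum_tc_{i,t}^2\le\varepsilon^2+CR^3/\delta_i\le\varepsilon^2+CR^2/K$.

Since $\varepsilon\le R/K^2$, equations (15) and (16) imply $R^2\le C(r_0+1/K)R^2$. This is a contradiction when $K$ is large and $r_0$ is small. ∎

### C.4 An almost conserved quantity

The flow (4) conserves $2|m|^2+|c|^2$. The discrete dynamics change this quantity by a cubic term, which cancels to leading order over two steps. This gives control in both directions of time.

**Lemma C.4.** *For small $r_0$, every segment satisfies*

$$\max_{t\le n}\varrho_t\le C\big(\min(\varrho_0,\varrho_n)+|h_0^s|+|h_n^u|\big).$$

*Proof.* Put $\chi(c)=\langle c,Q(c)\rangle$ and $\mathcal E=2|m|^2+|c|^2-\chi(c)$. For small $r_0$, $\mathcal E$ is comparable to $|m|^2+|c|^2$. By (13), up to errors $O(\varrho|\zeta||h|+\varrho^2|\zeta|^2)$,

$$\Delta|m|^2=-c^\top G_1[m]c,\qquad \Delta|c|^2=2c^\top G_1[m]c-2\chi(c),\qquad \Delta\chi=-2\chi(c).$$

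The last identity uses that $\chi$ is cubic and $c^+=-c+O(\varrho|\zeta|)$. Hence

$$|\Delta\mathcal E|\le C(|h|^2+\varrho^2|\zeta|^2).$$

Let $R=\max\varrho_t$ and $\omega=|h_0^s|^2+|h_n^u|^2+R^3$. Lemma C.3 gives $Z\le CR$, and (14) then gives $Z_h\le C\omega$. Thus $|h_t|^2\le C\omega$ for all $t\le n$, where for $h_n^s$ we apply (13) once more. The total variation of $\mathcal E$ along the segment is at most $C(Z_h+R^2Z)\le C\omega$.

Comparing $\mathcal E_t$ with its value at either endpoint gives $R^2\le C(\min(\varrho_0,\varrho_n)^2+\omega)$. Absorbing $CR^3$ into the left side proves the lemma. ∎

### C.5 Proof of Theorems 3.2 and 3.3 for non-exceptional step sizes

**The bounds (6).** Each point of $\mathcal K$ has a chart and a radius $r_0$. Finitely many of the sets $\{\varrho<r_0/2\}$ cover $\{(\theta,\theta):\theta\in\mathcal K\}$. For small $\varepsilon_0$, one of them contains the initial state.

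As long as $\varrho_t\le r_0$, we have $|\zeta_t|\le C\varepsilon$. Lemma C.3 and (13) then give

$$\sum_t|\Delta m_t|\le C\sum_t|\zeta_t|^2\le C\varepsilon.$$

The state has therefore moved by $O(\varepsilon)$, and its next step has length $O(\varepsilon)$. For small $\varepsilon_0$ it cannot leave $\{\varrho\le r_0\}$. This proves (6).

**Linear convergence.** If $n=\infty$, the same bounds show that $\zeta_t\to0$ and that $m_t$ converges. So $\theta_t$ converges to some $\theta_\infty\in\mathcal M$. Now use the chart centered at $\theta_\infty$. Apply Lemma C.4 from a late time $t$, and let the final time tend to infinity. We obtain $\varrho_t\le C|h_t^s|$. By (13),

$$|h_{t+1}^s|\le(\rho+C|h_t^s|)\,|h_t^s|.$$

Hence $h^s_t$, and with it $\varrho_t$, decays geometrically.

**Stability.** Suppose the spectrum of $H(\theta_*)$ lies in $[0,\lambda_c]$. Then $h^u$ is absent, and Lemma C.4 gives $\varrho_t\le C\varrho_0$ on every segment. One step increases $\varrho$ by at most a constant factor, so a trajectory with small $\varrho_0$ never leaves the chart. It converges linearly by the part of Theorem 3.2 just proved.

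Otherwise $DF$ has an eigenvalue outside the unit circle. The fixed point is then unstable by Lyapunov's linearization theorem. ∎

### C.6 Proof of the converse in Theorem 3.2

Let $(\theta_*,S)$ satisfy (5) with $\lambda=\lambda_c$. Suppose, for a contradiction, that the first bound in (6) holds for $\mathcal K=\{\theta_*\}$.

**Passage to the flow.** We first show that every solution $(\hat m,\hat c)$ of (4) satisfies

$$\int_0^\infty|\hat c|^2\,dt\le C\sup_t|\hat c|. \tag{17}$$

Fix a horizon $T_0$ and a small $\epsilon$, and put $n=\lfloor T_0/\epsilon\rfloor$. Take any sequence $(h^u_t)_{t\le n}$ bounded by $\epsilon^{3/2}$. Using this sequence as input, run the first three equations of (13) from $(m,c,h^s)=(\epsilon\hat m(0),\epsilon\hat c(0),0)$.

Set $\tilde c_t=(-1)^t(c_t-\frac12Q(c_t))$. As long as $\varrho=O(\epsilon)$, we have $h^s=O(\epsilon^2)$ and

$$\Delta m=-\tfrac12\Gamma(\tilde c)+O(\epsilon^{5/2}),\qquad \Delta\tilde c=G_1[m]\tilde c+O(\epsilon^{5/2}).$$

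After division by $\epsilon$, this is a perturbed Euler scheme for (4) with step $\epsilon$. By Gronwall's inequality, $(m_t,\tilde c_t)/\epsilon$ stays within $O(\epsilon^{1/2})$ of $(\hat m,\hat c)(\epsilon t)$ for all $t\le n$.

Write the last equation of (13) as $h^u_{t+1}=A_u(m_t)h_t^u+e_t$, where $e_t=O(\epsilon^2)$. Replace the input $h^u_t$ by $A_u(m_t)^{-1}(h^u_{t+1}-e_t)$ for $t<n$, and replace $h_n^u$ by $0$. This continuous map preserves the bound $\epsilon^{3/2}$. By Brouwer's theorem it has a fixed point, which is a true trajectory. Applying the assumed bound to this trajectory, and letting first $\epsilon\to0$ and then $T_0\to\infty$, proves (17).

**The flow violates (17).** We now drop the hats. Solutions of (4) are bounded, so (17) implies that $c\to0$ and that $m$ has a limit $m_\infty$.

For a $C^1$ diffeomorphism, the points converging to fixed points with a multiplier outside the unit circle form a null set (Lee et al., 2019). Applied to the time-one map of (4), this shows that for almost every initial condition, $m_\infty$ lies in the convex cone

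$$\mathcal C=\{m\in T:G_1[m]\preceq0\}.$$

Choose $m_\circ\in\mathcal C$ for which $G_1[m_\circ]$ has maximal rank, and let $E'$ be its kernel. Since $\operatorname{tr}(SG_1[m_\circ])=0$, we have $E'\ne0$. For every $m\in\mathcal C$, the operator $G_1[m]$ vanishes on $E'$, since otherwise $m+m_\circ$ would give a larger rank.

Let $d=m-m_\circ$, and let $c_\perp$ be the component of $c$ orthogonal to $E'$. Fix a unit vector $e\in E'$ and a small $\delta$. Choose an initial condition within $\delta^2$ of $(m_\circ,\delta e)$ for which $m_\infty\in\mathcal C$. Along the solution,

$$\frac{d}{dt}\big(2|d|^2+|c|^2\big)=2c^\top G_1[m_\circ]c\in[-C|c_\perp|^2,\,0]. \tag{18}$$

Thus $|d|,|c|\le2\delta$. Since $G_1[m_\circ]$ is negative definite on the orthogonal complement of $E'$, there is $\gamma>0$ with

$$\frac d{dt}|c_\perp|^2\le-\gamma|c_\perp|^2+C\delta^2|c|^2.$$

Together with (17), this gives $\int_0^\infty|c_\perp|^2\,dt=O(\delta^3)$. Integrating (18) shows that $2|d_\infty|^2=\delta^2+O(\delta^3)$.

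On the other hand, $G_1[d_\infty]$ vanishes on $E'$. By (4),

$$|d_\infty|^2=\langle d_\infty,d(0)\rangle-\frac12\int_0^\infty c_\perp^\top G_1[d_\infty]\,c_\perp\,dt=O(\delta^3).$$

The two estimates contradict each other for small $\delta$. ∎
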